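\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\ord}{ord}

\title{Autonomous null Lagrangians for the higher-order
calculus of variations on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when the delta integral of a time-independent $C^2$ Lagrangian
$L(y,y^\Delta,\ldots,y^{\Delta^r})$ is determined by the boundary
data, so that there is nothing to minimize. Non-affine Lagrangians of
this kind exist (i) on an infinite compact domain of integration,
exactly when it is an interval together with at most $r-1$ further
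points; (ii) on a time scale unbounded above, for some $r$, exactly
when the removal of finitely many initial points leaves an unbounded
interval or a discrete periodic time scale. In both cases we find all
of them. The order can be far smaller than the period: with two gap
lengths, the largest least period compatible with order $r$ is
$\exp(r^{1/3+o(1)})$.

\bigskip

\noindent \textbf{Keywords:} time scales, higher-order
$\Delta$-derivatives, null Lagrangians, inverse problem of the
calculus of variations, periodic time scales.

\bigskip

\noindent \textbf{2020 Mathematics Subject Classification:}
49K05, 34N05, 49N45.
\end{abstract}


\section{Introduction}

Time scales were introduced by Hilger \cite{Hilger} as a common
setting for differential and difference equations \cite{BP}. The
calculus of variations in this setting began with Bohner \cite{Bohner}
and Hilscher and Zeidan \cite{HZ}, who considered Lagrangians
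$L(t,y^\sigma,y^\Delta)$. Ferreira and Torres \cite{FT} proposed to
drop the shift $\sigma$. This allowed them to treat, on a general time
scale, the higher-order problem
\begin{equation}
\label{eq:P}
\begin{gathered}
\int_a^{\rho^{r-1}(b)}
L\left(t,y(t),y^\Delta(t),\ldots,y^{\Delta^r}(t)\right)\Delta t
\longrightarrow\min,\\
y^{\Delta^i}(a),\quad y^{\Delta^i}\left(\rho^{r-1}(b)\right)
\quad\text{given},\quad i=0,\ldots,r-1 .
\end{gathered}
\end{equation}
They point out \cite[Remarks~1 and~15]{FT} that on a time scale with
only $2r$ points the boundary data already fix the value of the
functional. Can this also happen on a large time scale?

A Lagrangian for which it happens, whatever the boundary data, is
called \emph{null}. Two Lagrangians have the same first variation
under fixed boundary data precisely when their difference is null. If
$L$ may depend on $t$, every time scale has many null Lagrangians,
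namely the delta derivatives of functions
$F(t,y,\ldots,y^{\Delta^{r-1}})$. For $r=1$ these are the terms used
in Leitmann's direct method \cite{MT}. We therefore put the question
for \emph{autonomous} Lagrangians, those which do not depend on $t$.

On $\R$ and on $h\Z$ the answer is classical: one obtains the total
derivatives \cite{BCO,Olver} and the total differences \cite{HM,Kup},
plus constants. See also \cite{BC,Gub} for the inverse problem on
uniform grids, and \cite{DT} for a necessary condition for an equation
on a time scale to be variational. As far as we know, autonomous null
Lagrangians have not been studied when the graininess $\mu$ is not
constant. The formula $(y^2)^\Delta=2yy^\Delta+\mu(t)(y^\Delta)^2$
suggests that only affine ones should survive. This is right for
$r=1$, but not for the higher-order problem. For instance, if the gaps
of a discrete time scale repeat the pattern $1,2,1,2,2,1,2,1$ and
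$Ty=y+3y^\Delta+2y^{\Delta^2}$, then
\begin{equation}
\label{eq:ex}
f(T^3y)-f(T^2y)+f(Ty)-f(y)
\end{equation}
is null for every $C^2$ function $f$, and there is no non-affine null
Lagrangian of lower order.

In Section~\ref{sec:prel} we fix the notation and quote the results
that we use. Section~\ref{sec:main} contains our contributions, all
for autonomous $C^2$ Lagrangians in the formulation \eqref{eq:P}.
After some preparation in \S\ref{ss:pot}, we classify the null
Lagrangians on every infinite compact time scale in \S\ref{ss:inf}
(Theorem~\ref{thm:inf}). In \S\ref{ss:disc} we show that a non-affine
null Lagrangian of order $r$ on a finite time scale with at least
$r^r+r$ gaps forces the gaps to be periodic, with at most $r$
exceptions at the ends (Theorem~\ref{thm:disc}). The same argument
settles the time scales that are unbounded above
(Corollary~\ref{cor:unb}). All null Lagrangians of a discrete periodic
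time scale, and their least order, are found in \S\ref{ss:per}
(Theorem~\ref{thm:per}). In \S\ref{ss:size} we determine, for two gap
lengths, how fast the period can grow with the order
(Theorem~\ref{thm:size}). Examples are given in Section~\ref{sec:ex}.


\section{Time scales and previous results}
\label{sec:prel}

We follow \cite{BP}. A \emph{time scale} is a nonempty closed set
$\T\subseteq\R$. Its forward and backward jump operators are $\sigma$
and $\rho$, and $\mu(t)=\sigma(t)-t$. A \emph{gap} is a nonempty
interval $(t,\sigma(t))$. A \emph{piece} of $\T$ is a set
$I=[a,c]\cap\T$ with $a<c$ in $\T$. The delta derivative and the delta
integral satisfy
\[
f^\sigma=f+\mu f^\Delta,\qquad
\int_t^{\sigma(t)}f(\tau)\Delta\tau=\mu(t)f(t).
\]

As in \cite{FT}, we write \eqref{eq:P} as a Lagrange problem on the
piece $I$ with $c=\rho^{r-1}(b)$. The \emph{state} is
$x=(x_0,\ldots,x_{r-1})$ with $x_i=y^{\Delta^i}\in\R^n$, the
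\emph{control} is $u=y^{\Delta^r}$, and
\begin{equation}
\label{eq:sys}
x_0^\Delta=x_1,\quad\ldots,\quad x_{r-2}^\Delta=x_{r-1},\quad
x_{r-1}^\Delta=u .
\end{equation}
The functions $y\in C^r_{rd}$ correspond to the trajectories of
\eqref{eq:sys} with rd-continuous control. The points beyond $c$ only
serve to record $x(c)$, so \emph{our statements refer to the domain of
integration $I$}. System \eqref{eq:sys} is solved in both directions
of time by repeated integration.

It is convenient to admit bounded measurable controls as well. Such a
control is a bounded $\Delta$-almost everywhere limit of polynomials
in $t$, which belong to $C^1_{rd}$. For a fixed initial state, the
states then converge uniformly, and the integrals of any continuous
$L(x,u)$ converge. We refer to this fact as \emph{density}.

Three results from other areas will be needed.

\begin{lem}[\cite{Dumas}]
\label{lem:dumas}
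Let $\sum_{j=0}^qf_jw^j$ be a polynomial over a field with an
integer-valued valuation $v$. If $v(f_0)=0$, $v(f_q)=\alpha$ and
$v(f_j)\ge j\alpha/q$ for all $j$, then the degree $q'$ of every
factor satisfies $q'\alpha/q\in\Z$.
\end{lem}

\begin{lem}[\cite{DS}]
\label{lem:DS}
A nonzero function $f$ on $\Z/g\Z$ and its Fourier transform satisfy
$|\operatorname{supp}f|\cdot|\operatorname{supp}\hat f|\ge g$.
\end{lem}

\begin{lem}[\cite{NS}]
\label{lem:NS}
Let $f:\{0,1\}^k\to\{0,1\}$ be given by a polynomial of degree at most
$\omega$. At each point, at most $2\omega^2$ of the $k$ changes of a
single coordinate alter the value of $f$.
\end{lem}


\section{Main results}
\label{sec:main}

We consider functions of finitely many of the variables
$\xi_0,\xi_1,\ldots\in\R^n$, where $\xi_i$ stands for $y^{\Delta^i}$.
They are defined for all values of the variables, and $\partial_i$ is
the gradient in $\xi_i$. The order $\ord G$ is the largest index on
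which $G$ depends ($-\infty$ for constants). From now on a
\emph{Lagrangian} is a real $C^2$ function of this kind.

\begin{defin}
Let $r\ge1$. A Lagrangian $L$ with $\ord L\le r$ is \emph{null of
order $r$} on $I$ if $\int_a^cL(x,u)\Delta t$ depends only on $x(a)$
and $x(c)$, for all trajectories of \eqref{eq:sys} with rd-continuous
control. It is null on an unbounded time scale if it is null on every
piece. The Lagrangians $\kappa+\sum_{i\ge1}v_i\cdot\xi_i$, which are
always null, are called \emph{trivial}. We call $L$ \emph{reduced} if
$s=\ord L\ge1$ and $\partial_sL$ is not constant.
\end{defin}

Crossing a gap of length $\nu$, and differentiating along an interval,
are expressed by the operators
\[
(X_\nu G)(\xi)=G(\xi_0+\nu\xi_1,\ \xi_1+\nu\xi_2,\ldots),\qquad
DG=\sum_i\xi_{i+1}\cdot\partial_iG .
\]
They commute with each other. The substitution defining $X_\nu$ is
onto, so $X_\nu$ is injective. Both $D$ and $X_\nu$, $\nu>0$, raise
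the order of a nonconstant function by exactly one.

We encode derivatives by polynomials, as in the symbolic method of
Gel'fand and Dikii \cite{GD}, which was applied to null Lagrangians in
\cite{BCO}. Put
\[
d^kG=\sum_{i_1,\ldots,i_k}z_1^{i_1}\cdots z_k^{i_k}\,
\partial_{i_1}\cdots\partial_{i_k}G,\qquad
dG=\sum_iz^i\partial_iG .
\]
Operators act on these polynomials coefficient by coefficient. If $P$
is a polynomial in the $X_\nu$, let $P^{(k)}$ be obtained from it by
replacing each $X_\nu$ by $(1+\nu z_1)\cdots(1+\nu z_k)X_\nu$. The
chain rule gives
\begin{equation}
\label{eq:chain}
d^k(PG)=P^{(k)}d^kG,\qquad d(DG)=(D+z)\,dG .
\end{equation}
We write $\overline{dG}$ for $dG$ with its coefficients taken modulo
constant functions; it vanishes exactly when $G$ is affine. We shall
use three elementary facts.
\begin{enumerate}
\item[(F1)] A nonzero linear combination of operators that raise the
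order by pairwise different amounts is injective modulo constants.
\item[(F2)] If $A(z)$ is a polynomial with operator coefficients and
$A(z_0)$ is injective, then polynomials $f(z)$ and $A(z)f(z)$ vanish
at $z_0$ with the same multiplicity.
\item[(F3)] If $\nu>0$ and $1+\nu z$ divides $dG$, then $G=X_\nu G'$
with $G'$ as smooth as $G$. Indeed, $G$ is then constant along the
vectors $((-1/\nu)^iv)_{i\ge0}$, $v\in\R^n$, which form the kernel of
the substitution.
\end{enumerate}


\subsection{Potentials on time scales}
\label{ss:pot}

A \emph{potential of order $r$} for $L$ on $I$ is a family
$(F_t)_{t\in I}$ of $C^2$ functions of $\xi_0,\ldots,\xi_{r-1}$ such
that
\begin{equation}
\label{eq:pot}
\int_t^{t'}L(x,u)\Delta\tau=F_{t'}(x(t'))-F_t(x(t)),\qquad t<t',
\end{equation}
along all trajectories. In the language of \cite{Willems}, it is a
lossless storage function. We allow $r=0$, in which case there is no
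state and the $F_t$ are constants.

\begin{lem}
\label{lem:red}
Let $(F_t)$ be a potential of order $r$ for $L$ on $I$, let
$0\le s\le r$, and suppose that $\ord L\le s$. If $a'\in I$ is
preceded by at least $r-s$ points of $I$, then $(F_t)_{t\ge a'}$ is a
potential of order $s$.
\end{lem}

\begin{proof}
By iteration it suffices to treat $s=r-1$. Fix $t>a$, a state $x$ and
$v\in\R^n$, and put $x'=x+(0,\ldots,0,v)$. For $t'<t$ in $I$, compare
two trajectories on $[t',t]$: the one with zero control that ends at
$x$, and the one with the same state at $t'$ and control $v/(t-t')$.

If $t$ is left-scattered, take $t'=\rho(t)$. The two integrals of $L$
agree, since $L$ does not involve the control, and the second
trajectory ends at $x'$. If $t$ is left-dense, let $t'\uparrow t$. The
states stay bounded, both integrals tend to zero, and the second
endpoint tends to $x'$. In either case $F_t(x')=F_t(x)$.

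Thus \eqref{eq:pot} holds from $a'$ on in order $r-1$, for all
controls $x_{r-1}\in C^1_{rd}$, and by density for all controls.
\end{proof}

Item (a) below is the controllability property behind
\cite[Proposition~3]{FT}.

\begin{lem}
\label{lem:exist}
\begin{enumerate}
\item[(a)] If $I$ has at least $r+1$ points, then any state at $a$ can
be joined to any state at $c$, and two potentials of order $r$ for the
same Lagrangian differ by a constant independent of $t$.
\item[(b)] If $I$ has at least $2r+1$ points, then $L$ is null of
order $r$ if and only if it has a potential of order $r$. Moreover,
every nontrivial null Lagrangian is a reduced one plus a trivial one;
in particular it is not affine.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let the linear form $\ell$ vanish on all final states reachable
from $0$. Then $F_t(x(t))=\ell(x(c))$ defines a potential for $L=0$.
Lemma~\ref{lem:red} with $s=0$ shows that $F_c=\ell$ is constant, so
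$\ell=0$. Hence all states are reachable, and by density continuous
controls suffice. The difference of two potentials is constant along
trajectories, hence constant.

(b) Suppose that the integral equals $J(x(a),x(c))$. By (a) we can
choose trajectories depending linearly on their endpoints. So $J$ is
continuous, and by density the equality holds for bounded measurable
controls. Split $I$ at a point $t_*$ into two pieces with at least
$r+1$ points each. Passing through the state $0$ at $t_*$, again with
linear choices, we get $J(x,x')=A(x)+B(x')$ with $A,B\in C^2$. Along
every trajectory,
\[
\int_a^tL\,\Delta\tau-A(x(a))=B(x(c))-\int_t^cL\,\Delta\tau .
\]
Given $x(t)$, the left side does not depend on the control after $t$,
and the right side does not depend on the control before $t$. Their
common value $F_t(x(t))$ is therefore well defined. It is $C^2$, as
the zero control shows, and it satisfies \eqref{eq:pot}. The converse
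is clear.

Finally, subtract trivial terms from $L$, starting with the highest
variable, until what remains is reduced or is a function of $\xi_0$
alone. In the second case it is constant, by Lemma~\ref{lem:red} with
$s=0$.
\end{proof}

Let us put \eqref{eq:pot} in local form. Across a gap $(t,t+\nu)$ it
reads
\begin{equation}
\label{eq:gap}
\nu L=X_\nu F_{t+\nu}-F_t .
\end{equation}
On a nondegenerate interval contained in $I$ it reads
\begin{equation}
\label{eq:int}
F_t=G+\kappa t,\qquad L=DG+\kappa ,
\end{equation}
for some $G$ and some constant $\kappa$. Indeed, $L$ is autonomous, so
$(F_{t+h})$ and $(F_t)$ are potentials on a common subinterval.
Lemma~\ref{lem:exist}(a) gives $F_t=G+\phi(t)$, and differentiating
\eqref{eq:pot} gives $\phi'(t)=(L-DG)(\xi)$ for all $t$ and $\xi$.
Conversely, \eqref{eq:gap} and \eqref{eq:int} imply \eqref{eq:pot}
when $I$ has finitely many gaps.

For $N$ successive gaps of lengths $\mu_0,\ldots,\mu_{N-1}$, filling
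the space from $t$ to $t'$, we put
\begin{equation}
\label{eq:WK}
W_0=1,\qquad W_k=X_{\mu_0}\cdots X_{\mu_{k-1}},\qquad
K=\sum_{k=0}^{N-1}\mu_kW_k .
\end{equation}
Applying $W_k$ to \eqref{eq:gap} for the gap $\mu_k$ and summing, we
obtain
\begin{equation}
\label{eq:sum}
KL=W_NF_{t'}-F_t .
\end{equation}

The next lemma is the source of all restrictions on the time scale.

\begin{lem}
\label{lem:key}
Let $L$ be reduced of order $s$, with a potential of order $s$ on $I$.
Then:
\begin{enumerate}
\item[(a)] the gaps of $I$ have at most $s$ different lengths;
\item[(b)] no gap is immediately followed by a nondegenerate interval
of $I$;
\item[(c)] two gaps have the same length if each is immediately
followed by $s$ successive gaps, with the same sequence of lengths.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Psi=\partial_sL$, which is not constant. Differentiating
\eqref{eq:gap} in $\xi_s$ gives
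\begin{equation}
\label{eq:Psi}
\Psi=X_\nu\Phi,\qquad \Phi=\partial_{s-1}F_{t+\nu}.
\end{equation}
So the nonzero polynomial $d\Psi$, of degree at most $s$, vanishes at
$-1/\nu$. This proves (a).

If (b) fails, then \eqref{eq:int} gives $\Psi=\Phi=X_0\Phi$. In (c),
the potentials at the right ends of the two gaps differ by a constant,
by Lemma~\ref{lem:exist}(a), so \eqref{eq:Psi} holds for both gaps
with the same $\Phi$. Thus a failure of (b) or (c) yields
$X_\nu\Phi=X_{\nu'}\Phi$ with $\nu>0$, $\nu'\ne\nu$ and $d\Phi\ne0$.
Then
\[
(1+\nu z)X_\nu\,d\Phi=(1+\nu'z)X_{\nu'}\,d\Phi ,
\]
although by (F2) the two sides vanish at $-1/\nu$ with different
multiplicities.
\end{proof}

\begin{lem}
\label{lem:ext}
Let $I$ have finitely many gaps and let $L$ have a potential of order
$r$ on $I$. If a point $a-\nu<a$ is added to $I$, then $L$ has a
potential of order $r+1$. If instead a point $c+\nu>c$ is added, then
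$X_\nu L$ has a potential of order $r+1$.
\end{lem}

\begin{proof}
In the first case put $F_{a-\nu}=X_\nu F_a-\nu L$. In the second, use
$X_\nu F_t$ on $I$ and $F_c+\nu L$ at the new point. Then
\eqref{eq:gap} and \eqref{eq:int} hold, since the operators commute.
\end{proof}


\subsection{Compact time scales with infinitely many points}
\label{ss:inf}

\begin{thm}
\label{thm:inf}
An infinite compact time scale $I$ has a nontrivial null Lagrangian of
order $r$ if and only if it consists of an interval and at most $r-1$
further points. Suppose that $i$ of these points lie to the left of
the interval and $j$ to the right, and that the gaps on the right have
lengths $\mu_0,\ldots,\mu_{j-1}$. Then a Lagrangian $L$ with
$\ord L\le r$ is null of order $r$ if and only if
\begin{equation}
\label{eq:inf}
L=X_{\mu_0}\cdots X_{\mu_{j-1}}DG+L_0,
\end{equation}
where $G\in C^2$, $\ord G\le r-1-i-j$, and $L_0$ is trivial.
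\end{thm}

\begin{rem}
On the Cantor set, on $[0,1]\cup[2,3]$ and on
$\{0\}\cup\{2^{-k}:k\ge0\}$, an autonomous Lagrangian of any order is
therefore determined by its first variation up to a trivial one. On
$I=[0,1]\cup\{2\}$ this holds for $r=1$ and fails for $r=2$, where
$(y+y^\Delta)\cdot(y^\Delta+y^{\Delta^2})$ is null.
\end{rem}

\begin{proof}
The Lagrangians \eqref{eq:inf} are null by \eqref{eq:int} and
Lemma~\ref{lem:ext}, and $G=|\xi_0|^2$ gives a nontrivial one.

Conversely, by Lemma~\ref{lem:exist} we may take $L$ reduced of order
$s\le r$, with a potential of order $r$. If $I$ had infinitely many
gaps, it would have $r+s+1$ gaps of different lengths. Applying
Lemma~\ref{lem:red} after the first $r$ of them would contradict
Lemma~\ref{lem:key}(a). So $I$ is a finite union of points and
intervals, and it has a last nondegenerate component $[a_1,c_1]$. If
more than $r-s$ points preceded $a_1$, Lemma~\ref{lem:red} with
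$a'=\rho(a_1)$ would contradict Lemma~\ref{lem:key}(b). Hence
$[a_1,c_1]$ is the only nondegenerate component, and $i\le r-s$.

By Lemma~\ref{lem:red} and \eqref{eq:int}, $L=DG_0+\kappa$, where
$G_0$ is not affine and $\ord G_0\le s-1$. Formula \eqref{eq:sum} for
the last $j$ gaps gives $W_jF_c=(1+KD)G_0$ up to a constant. With
$Q(z)=\prod_{k<j}(1+\mu_kz)$, it follows from \eqref{eq:chain} that
\[
Q(z)\,W_j\,\overline{dF_c}
=\left(1+K^{(1)}(D+z)\right)\overline{dG_0}.
\]
For real $z_0$ the operator $W_k(D+z_0)$ raises the order by $k+1$.
By (F1), the operator in parentheses is thus injective modulo
constants at every real $z_0$. By (F2), $Q$ divides
$\overline{dG_0}$. In particular $j\le s-1$, so $i+j\le r-1$.

The remainder of $dG_0$ on division by $Q$ has constant coefficients,
so it equals $d\ell$ for a linear function $\ell$ of order less than
$j$. Repeated use of (F3) gives $G_0-\ell=W_jG$ with
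$\ord G\le s-1-j\le r-1-i-j$. Since $D\ell+\kappa$ is trivial, this
is \eqref{eq:inf}.
\end{proof}


\subsection{Discrete and unbounded time scales}
\label{ss:disc}

For a time scale of successive points $t_k$ we write
$\mu_k=t_{k+1}-t_k$ and $F_k=F_{t_k}$. We call it \emph{periodic} if
$k$ runs over $\Z$ or over the nonnegative integers, and
$\mu_{k+N}=\mu_k$ for all $k$ and some $N\ge1$. Periods are thus
counted in gaps.

\begin{thm}
\label{thm:disc}
Let $t_0<t_1<\cdots$ form a time scale with $M$ gaps, where
$r^r+r\le M\le\infty$, and $t_k\to\infty$ if $M=\infty$. Suppose that
a reduced Lagrangian $L$ of order $s$ is null of order $r$ on it. Then
there is a periodic sequence $(\mu_k^*)$, with period at most $s^s$,
such that
\[
\mu_k=\mu_k^*\quad\text{for } r-s\le k<M-s ,
\]
and $L$ is null of order $s$ on the time scale with gaps $\mu_k^*$.
\end{thm}

\begin{rem}
There is a partial converse for finite time scales. If the gaps have
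period $N$ once $i$ are removed at the beginning and $j$ at the end,
then there is a nontrivial null Lagrangian of order $N+i+j$. It is
obtained by applying Lemma~\ref{lem:ext} to $(W_N-1)|\xi_0|^2$. On the
periodic time scale the latter takes the value
$|y(t_{k+N})|^2-|y(t_k)|^2$ at $t_k$, and so is null of order $N$.
\end{rem}

\begin{proof}
Put $k_0=r-s$. By Lemmas~\ref{lem:red} and~\ref{lem:exist}, $L$ has a
potential $(F_k)_{k\ge k_0}$ of order $s$. (If $M=\infty$, the
potentials on the pieces fit together by Lemma~\ref{lem:exist}(a).)

Step 1: finding the period. Consider the words
$(\mu_k,\ldots,\mu_{k+s-1})$ for $k_0\le k\le k_0+s^s$. By
Lemma~\ref{lem:key}(a), two of them coincide, at a distance
$N\le s^s$. Moving to the left with Lemma~\ref{lem:key}(c), we see
that the words at $k_0$ and $k_0+N$ coincide. Hence $F_{k_0+N}-F_{k_0}$
is constant. Extend $\mu_{k_0},\ldots,\mu_{k_0+N-1}$ periodically to
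$(\mu_k^*)$. Then $F_{k_0},\ldots,F_{k_0+N}$ extend, periodically up
to constants, to a potential $(F_k^*)$ for the gaps $\mu_k^*$.

Step 2: deviations from the period. Suppose that $p\ge k_0$ is the
first index at which $\nu:=\mu_p$ differs from $\mu_p^*$. We must show
that $M-p\le s$. By \eqref{eq:gap} and the injectivity of the
$X_{\mu_k}$, we have $F_p=F_p^*$. Form $W_k$ and $K$ from
$\mu_p^*,\ldots,\mu_{p+N-1}^*$. Modulo constants, \eqref{eq:sum} gives
$KL=(W_N-1)F_p$. Since $X_\nu F_{p+1}=F_p+\nu L$, we obtain
\[
(W_N-1)^{(1)}(1+\nu z)X_\nu\,\overline{dF_{p+1}}
=P^{(1)}\,\overline{dL},\qquad P=K+\nu(W_N-1).
\]
At $z_0=-1/\nu$, both $(W_N-1)^{(1)}$ and $P^{(1)}$ are linear
combinations of $W_0,\ldots,W_N$. The coefficients of $W_0$ are $-1$
and $\mu_p^*-\nu\ne0$, so both are injective modulo constants by (F1).
Let $e$ be the multiplicity of $z_0$ in $\overline{dL}\ne0$. By (F2),
its multiplicity in $\overline{dF_{p+1}}$ is $e-1$.

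For $k>p$ we have
\[
(1+\mu_kz)X_{\mu_k}\overline{dF_{k+1}}
=\overline{dF_k}+\mu_k\overline{dL}.
\]
By induction the multiplicity of $z_0$ in $\overline{dF_k}$ stays
below $e$. Let $h_k$ be the first nonzero Taylor coefficient of
$\overline{dF_k}$ at $z_0$. The same equation shows that $h_k$ is a
nonzero multiple of $X_{\mu_k}h_{k+1}$. The $h_k$ are nonconstant,
their order drops by one at each step, and $\ord h_{p+1}\le s-1$.
Hence $M\le p+s$.
\end{proof}

\begin{cor}
\label{cor:unb}
A time scale $\T$ that is unbounded above has a nontrivial null
Lagrangian of some order if and only if, for some $i\ge0$, the removal
of its first $i$ points leaves a time scale $\T'$ which is an
unbounded interval or is periodic. (If $\T$ is unbounded below, this
means $i=0$.) For the least such $i$, a reduced Lagrangian of order
$s$ is null of order $r$ on $\T$ if and only if $s\le r-i$ and it is
null of order $s$ on $\T'$.
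\end{cor}

\begin{proof}
Let $L$ be reduced and null. If some piece of $\T$ is infinite, apply
Theorem~\ref{thm:inf} to all larger pieces. It shows that $\T$ is an
interval, necessarily unbounded above, with $i\le r-s$ points to its
left, and that $L=DG+\kappa$. Otherwise Theorem~\ref{thm:disc}
applies, with $M=\infty$, to $\T\cap[a,\infty)$ for every $a\in\T$.
This gives periodicity after at most $r-s$ initial points, and nullity
of order $s$ on $\T'$.

The converse follows from Lemma~\ref{lem:ext}. Nontrivial null
Lagrangians on $\T'$ are $D|\xi_0|^2$ and $(W_N-1)|\xi_0|^2$,
respectively.
\end{proof}

\begin{rem}
Thus $\{2^k:k\ge0\}$, $\{k^2:k\ge0\}$ and
$\bigcup_{k\in\Z}[2k,2k+1]$ have only trivial null Lagrangians,
although the last one is invariant under a translation.
\end{rem}


\subsection{Periodic time scales}
\label{ss:per}

Let $\T$ be periodic with a period $N$, not necessarily the least.
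Let $\nu_1,\ldots,\nu_m$ be the different gap lengths. Write the
number of occurrences of $\nu_i$ in a period as $g\alpha_i$, where
$\gcd(\alpha_1,\ldots,\alpha_m)=1$, and put
\[
q=\sum_i\alpha_i=N/g,\qquad
Y=\prod_iX_{\nu_i}^{\alpha_i},\qquad
E(z)=\prod_i(1+\nu_iz)^{\alpha_i}.
\]
We regard $Y$ and the polynomial $K$ of \eqref{eq:WK} as elements of
the polynomial ring $\mathcal R=\R[X_{\nu_1},\ldots,X_{\nu_m}]$. Note
that $W_N=Y^g$. For $P\in\mathcal R$, let
$P^{[k]}\in\R[z_1,\ldots,z_k]$ be obtained by the substitution
$X_\nu=(1+\nu z_1)\cdots(1+\nu z_k)$. With $\zeta$ running over the
$g$th roots of unity, define the real polynomials
\[
\Pi(\lambda)=\prod_{Y-\zeta\,\nmid\,K}(\lambda-\zeta),\qquad
\Pi_k(\lambda)=\prod_{Y^{[k]}-\zeta\,\nmid\,K^{[k]}}(\lambda-\zeta),
\quad k\ge2 .
\]

\begin{thm}
\label{thm:per}
A Lagrangian $L$ with $\ord L\le r$ is null of order $r$ on the
periodic time scale $\T$ if and only if
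\begin{equation}
\label{eq:per}
L=\Pi(Y)G+\sum_{k=2}^{m-1}\Pi_k(Y)G_k+L_0,
\end{equation}
where $G\in C^2$, $G_k$ is a homogeneous polynomial of degree $k$, and
$L_0$ is trivial. The least order of a nontrivial null Lagrangian is
$q\deg\Pi_2$.
\end{thm}

\begin{rem}
At the origin $Y^{[k]}=1$ and $K^{[k]}>0$, so $1$ is a root of every
$\Pi_k$ and of $\Pi$. The least order therefore lies between $q$ and
$N$. If $g=1$ it equals $N$, and \eqref{eq:per} becomes
$L=YG-G+L_0$. For $h\Z$ this is the classical result.
\end{rem}

The proof of Theorem~\ref{thm:per} rests on two lemmas.

\begin{lem}
\label{lem:irr}
In lowest terms, the denominator of $K/(Y^g-1)$ is $\Pi(Y)$, and that
of $K^{[k]}/((Y^{[k]})^g-1)$ is $\Pi_k(Y^{[k]})$. Moreover
$\Pi_2\mid\Pi_3\mid\cdots\mid\Pi$, and $\Pi_k=\Pi$ for
$k\ge\max(m,2)$.
\end{lem}

\begin{proof}
Consider $Y^{[k]}-\zeta=E(z_1)\cdots E(z_k)-\zeta$ as a polynomial in
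$z_1$. Its leading and constant coefficients are coprime.
Lemma~\ref{lem:dumas} applies with $\alpha=\alpha_i$, the valuation
being the order of vanishing at $z_2=-1/\nu_i$. Since the $\alpha_i$
have no common divisor, the degree in $z_1$ of every factor is a
multiple of $q$. Hence $Y^{[k]}-\zeta$ is irreducible over
$\mathbb C$.

For $k\ge m$, the substitution maps $\mathbb C^k$ onto $\mathbb C^m$.
To see this, interpolate the desired values at $\nu_1,\ldots,\nu_m$,
and the value $1$ at $0$, by a polynomial in $\nu$ of degree at most
$m$, and factor it. It follows that $Y-\zeta$ is irreducible too,
which completes the proof of the first assertion. It also follows, for
these $k$, that $K$ vanishes on $\{Y=\zeta\}$ if $K^{[k]}$ vanishes on
$\{Y^{[k]}=\zeta\}$; so $\Pi\mid\Pi_k$. Finally, divisibility of $K$
is preserved by the substitution and by setting the last variable
equal to zero. Thus $\Pi_k\mid\Pi_{k+1}\mid\Pi$ for all $k\ge2$.
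\end{proof}

\begin{lem}
\label{lem:tors}
If $0\ne P\in\mathcal R$, $G$ is continuous and $PG$ is a polynomial,
then $G$ is a polynomial.
\end{lem}

\begin{proof}
Take $k\ge m$ larger than the degree of $PG$. Then $P^{(k)}d^kG=0$ in
the sense of distributions. Expand in the variables
$\varepsilon_j=z_j+1/\nu_j$ for $j\le m$ and $\varepsilon_j=z_j$ for
$j>m$, and order monomials lexicographically. The product
$\prod_j(1+\nu_iz_j)$ is $\varepsilon_i$ times a polynomial with
nonzero constant term. So the lowest coefficient of $P^{(k)}$ is a
nonzero multiple of a single monomial of $P$. A monomial acts as the
pull-back by a surjective linear map, and is injective on
distributions. Hence $d^kG$ cannot have a lowest nonzero coefficient,
and $d^kG=0$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:per})
Step 1: a functional equation. We claim that $L$ is null if and only if
\begin{equation}
\label{eq:E}
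KL=(Y^g-1)F+\text{const}
\end{equation}
for some $F\in C^2$. If $L$ is null, then $(F_{k+N})$ and $(F_k)$ are
both potentials, so $F_N-F_0$ is constant and \eqref{eq:sum} gives
\eqref{eq:E}. Conversely, put $F_N=F$ and
$F_k=X_{\mu_k}F_{k+1}-\mu_kL$. By \eqref{eq:E}, $F_0-F_N$ is constant,
so the $F_k$ extend to a solution of \eqref{eq:gap} for all $k\in\Z$,
periodic up to constants. If some $F_{k+1}$ had order at least $r$,
the orders would increase strictly to the left, contrary to
periodicity. So $(F_k)$ is a potential of order $r$.

Step 2: polynomial solutions. The map $d^k$ identifies the homogeneous
polynomials of degree $k$ with the tensor-valued polynomials in
$z_1,\ldots,z_k$ that are invariant under simultaneous permutation of
the variables and the tensor indices. Under this identification
$P\in\mathcal R$ acts as multiplication by the symmetric polynomial
$P^{[k]}$. By Lemma~\ref{lem:irr}, a homogeneous $L$ of degree $k\ge2$
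thus satisfies \eqref{eq:E} with a homogeneous $F$ of degree $k$ if
and only if $L=\Pi_k(Y)G_k$.

If a polynomial $L$ satisfies \eqref{eq:E}, then $F$ is a polynomial
by Lemma~\ref{lem:tors}, and \eqref{eq:E} splits into homogeneous
parts. The affine part of $L$ is trivial by Lemma~\ref{lem:exist}(b).
As $\Pi_k=\Pi$ for $k\ge\max(m,2)$, every polynomial solution has the
form \eqref{eq:per}.

Step 3: general solutions. Write $Y^g-1=\Lambda(Y)\Pi(Y)$ and
$K=\Lambda(Y)K_*$, with $K_*$ and $\Pi(Y)$ coprime. By (F1),
equation \eqref{eq:E} is equivalent to $K_*L=\Pi(Y)F+\text{const}$.
So $L=\Pi(Y)G$ is a solution, with $F=K_*G$, and all Lagrangians
\eqref{eq:per} are solutions. It remains to show that every solution
is of the form $\Pi(Y)G$ plus a polynomial.

Put $A=K_*^{(1)}$ and $B=\Pi(Y)^{(1)}=\Pi(E(z)Y)$, so that
$A\,dL=B\,dF$. The substitution $X_\nu\mapsto(1+\nu z)X_\nu$ is an
automorphism of $\R(z)[X_{\nu_1},\ldots,X_{\nu_m}]$. A common factor
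of $A$ and $B$ therefore lies in $\R[z]$. It is constant, because
$B=\Pi(0)\ne0$ when all $X_\nu$ vanish. Hence there is a nonzero
$P\in\mathcal R$ of the form $P=UA+VB$ with $U,V\in\mathcal R[z]$, and
\begin{equation}
\label{eq:res}
P\,dL=B\,(U\,dF+V\,dL).
\end{equation}
The leading coefficient of $B$ in $z$ is a nonzero multiple of a power
of $Y$. For large $l$, division with remainder thus gives
\[
Y^{gl}\,dL=B\gamma_0+\eta,\qquad \deg_z\eta<\deg_zB,
\]
where $\gamma_0$ and $\eta$ have $C^1$ coefficients. By
\eqref{eq:res}, $P\eta$ is a multiple of $B$. Its degree is smaller
than that of $B$, whose leading coefficient is injective, so
$P\eta=0$. By Lemma~\ref{lem:tors}, $\eta$ has polynomial
coefficients. With $L'=Y^{gl}L$ and $\gamma=E(z)^{gl}\gamma_0$, we
conclude that $dL'-B\gamma$ has polynomial coefficients.

Now regard $\gamma=\sum\gamma_iz^i$ as the differential form
$\sum\gamma_i\cdot d\xi_i$. On $k$-forms, $X_\nu^{(k)}$ is the
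pull-back by the substitution defining $X_\nu$, and pull-backs commute
with exterior differentiation. So the exterior derivative $\theta$ of
$\gamma$ is such that $\Pi(Y)^{(2)}\theta$ has polynomial
coefficients. The lexicographically highest coefficient of
$\Pi(Y)^{(2)}$ in $z_1,z_2$ is a nonzero multiple of a power of $Y$,
which is injective modulo polynomials. Hence $\theta$ has polynomial
coefficients. By the Poincar\'e lemma, $\gamma$ is the sum of a
polynomial form and a form $dG$ with $G\in C^2$. Therefore
$L'-\Pi(Y)G$ is a polynomial. Since $L-L'=(1-Y^{gl})L$ and $\Pi(Y)$
divides $1-Y^{gl}$, this proves \eqref{eq:per}.

Step 4: the least order. By Lemma~\ref{lem:irr}, a nontrivial null
Lagrangian is $\Pi_2(Y)G'+L_0$ with $G'$ not affine. Then
$\overline{dL}=\Pi_2(E(z)Y)\overline{dG'}$ has degree at least
$q\deg\Pi_2$, so $\ord L\ge q\deg\Pi_2$. Equality holds for
$\Pi_2(Y)|\xi_0|^2$.
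\end{proof}


\subsection{The period and the order}
\label{ss:size}

By Theorem~\ref{thm:disc}, a periodic time scale with a nontrivial
null Lagrangian of order $r$ has least period at most $r^r$. For two
gap lengths we can find the true growth exponent.

\begin{thm}
\label{thm:size}
Let $N(r)$ be the largest least period of a periodic time scale with
exactly two gap lengths that has a nontrivial null Lagrangian of order
$r$. There is a constant $C$ such that, for all large $r$,
\[
r^{1/3}\le\log N(r)\le C\,r^{1/3}\log^2r .
\]
\end{thm}

The lower bound imitates the address function of Boolean complexity,
and the upper bound adapts the way in which relevant variables are
counted in \cite{NS}.

\begin{proof}
Call the lengths $\nu,\nu'$ and write $X=X_\nu$, $X'=X_{\nu'}$. Since
$m=2$, we have $\Pi_2=\Pi$.

Step 1: the lower bound. Let $p_0,\ldots,p_{k-1}$ be the first $k$
primes. Build the gap sequence from blocks of two gaps. Block number
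$l$ is $(\nu',\nu)$ if $l\equiv i\pmod{kp_i}$ for some $0\le i<k$, and
is $(\nu,\nu')$ otherwise. These residue classes are disjoint. With
$g=k\prod p_i$, $q=2$ and $Y=XX'$, we get
\[
\frac{K}{Y^g-1}=\frac{\nu+\nu'X}{Y-1}
+(\nu'+\nu X'-\nu-\nu'X)\sum_{i=0}^{k-1}\frac{Y^i}{Y^{kp_i}-1}.
\]
By Lemma~\ref{lem:irr} and Theorem~\ref{thm:per}, the least order is
at most $2k\sum p_i$, which is $O(k^3\log k)$ by Chebyshev's estimate.
If $N'$ is a period of the gaps, then blocks $i$ and $i+kN'$ are
equal, so $p_i\mid N'$ for each $i$. Hence $N'\ge k!$. Taking for $k$
the integer part of a small multiple of $(r/\log r)^{1/3}$ gives the
lower bound.

Step 2: Boolean functions with small spectrum. Now let $N=gq$ be the
least period, and let $e=\deg\Pi$ satisfy $qe\le r$. To the index
$k=ql+j$, $0\le j<q$, attach the label $(\mu_k,Y^{-l}W_k)$. Its second
entry is a Laurent monomial of total degree $j$. For a label $\tau$,
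put $f_\tau(l)=1$ if $\tau$ occurs among the indices
$ql,\ldots,ql+q-1$, and $f_\tau(l)=0$ otherwise. These are functions
on $\Z/g\Z$. They determine the gaps, and at each $l$ exactly $q$ of
them equal $1$.

Let $S$ and $S'$ be the sums of the $W_k$, $k<N$, with $\mu_k=\nu$ and
$\mu_k=\nu'$, respectively. Then
\[
\nu S+\nu'S'=K,\qquad (X-1)S+(X'-1)S'=Y^g-1 .
\]
Let $\zeta^g=1$ and $\Pi(\zeta)\ne0$. The irreducible polynomial
$Y-\zeta$ divides both right-hand sides. It does not divide the
determinant of this system, which has degree $1<q$. So it divides $S$
and $S'$. The Laurent monomials of total degree $0,\ldots,q-1$ are
linearly independent modulo $Y-\zeta$. Therefore
$\sum_lf_\tau(l)\zeta^l=0$ for every $\tau$.

Thus the union $\Sigma$ of the Fourier supports of the $f_\tau$ has at
most $e$ elements. It is closed under Galois conjugation, since the
$f_\tau$ have rational values. As Euler's function satisfies
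$\varphi(o)\ge\sqrt{o/2}$, the order $o$ of any $\zeta\in\Sigma$ is at
most $2r^2$, and has at most $\omega=\log_2(2r^2)$ prime factors. By
the minimality of $N$, $g$ is the least common multiple of these
orders. If $g$ has $\beta$ different prime factors, it follows that
\begin{equation}
\label{eq:N}
N\le r\,(2r^2)^\beta .
\end{equation}

Step 3: counting the primes. For a prime $p\mid g$, let $H_p$ be the
subgroup of order $p$ of $\Z/g\Z$. Let $\Sigma_p$ consist of the
characters in $\Sigma$ that are nontrivial on $H_p$. It is nonempty by
the minimality of $N$, and $\sum_p|\Sigma_p|\le\omega e$. Let $B_p$ be
the set of $l$ such that some $f_\tau$ is nonconstant on $l+H_p$, and
put $\delta_p=|B_p|/g$.

Restriction to $H_p$ divides $\Sigma_p$ into $p-1$ classes, of equal
size by Galois conjugation. The Fourier projection of a suitable
$f_\tau$ onto one class is nonzero and is supported in $B_p$. By
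Lemma~\ref{lem:DS},
\[
\delta_p|\Sigma_p|\ge p-1 .
\]

Next fix $l$. For each $p$ with $l\in B_p$, choose $h_p\in H_p$ such
that one of the $q$ labels present at $l$ is absent at $l+h_p$. For
each of these $q$ labels, $f_\tau(l+\sum_p\varepsilon_ph_p)$ is a
Boolean function of the $\varepsilon_p\in\{0,1\}$. Its degree is at
most $\omega$, because each character in $\Sigma$ depends on at most
$\omega$ of these variables. By Lemma~\ref{lem:NS}, $l$ lies in at
most $2q\omega^2$ of the sets $B_p$. Hence
$\sum_p\delta_p\le2q\omega^2$.

The Cauchy--Schwarz inequality now gives
\[
\frac49\beta^3\le\Bigl(\sum_{p\mid g}\sqrt{p-1}\Bigr)^2
\le\sum_p\delta_p\sum_p|\Sigma_p|\le2\omega^3qe\le2\omega^3r .
\]
So $\beta\le2\omega r^{1/3}$, and \eqref{eq:N} yields the upper bound.
\end{proof}


\section{Examples}
\label{sec:ex}

We first apply Theorem~\ref{thm:per} to the pattern $1,2,1,2,2,1,2,1$
of the Introduction. Here $N=8$, $g=4$, $q=2$, $Y=X_1X_2$ and
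\[
K=(1+Y)\left(1+2X_1+Y^2(2+X_2)\right).
\]
Thus $Y+1$ divides $K$. For $\zeta^2=-1$, the polynomial $K$ is
congruent modulo $Y-\zeta$ to $(1+\zeta)(2X_1-X_2-1)$, which is not
divisible by $Y-\zeta$. Hence
\[
\Pi(\lambda)=\Pi_2(\lambda)=\lambda^3-\lambda^2+\lambda-1 .
\]
The least order is $6$, although the least period is $8$. Since
$E(z)=1+3z+2z^2$, the null Lagrangians of order $6$ are those in
\eqref{eq:ex}, up to trivial ones.

The second example shows that the sum in \eqref{eq:per} cannot be
omitted. Take the period of $24$ gaps formed by three copies of
$1,2,3,2,1,3$, followed by $3,2,1,2,3,1$. Then $g=8$, $Y=X_1X_2X_3$
and
\[
K\equiv2\,(X_3-3X_2+3X_1-1)\pmod{Y+1}.
\]
The right-hand side is not divisible by $Y+1$, so $\Pi(-1)=0$. But it
is a third difference in $\nu$, and so it vanishes under the
substitution $X_\nu=(1+\nu z_1)(1+\nu z_2)$. Thus $\Pi_2(-1)\ne0$. The
quadratic null Lagrangian $\Pi_2(Y)|\xi_0|^2$ therefore has lower
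order than every non-affine Lagrangian $\Pi(Y)G+L_0$.


\section{Conclusion}

For the higher-order problem of \cite{FT}, non-affine autonomous null
Lagrangians exist only on very special time scales. Among those that
are infinite and compact, or unbounded above, they are the intervals
and the discrete periodic time scales, with finitely many points added
at the ends. On these we have found all null Lagrangians of class
$C^2$. On all other time scales in the two classes, the first
variation determines an autonomous Lagrangian up to affine terms.

Two questions are left open. For finite time scales we have a
necessary condition, valid from $r^r+r$ gaps on, and a partial
converse, but no complete classification. For periodic time scales
with more than two gap lengths, we do not know whether the least
period can grow faster with the order than in
Theorem~\ref{thm:size}.


\end{document}
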